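# Rigidity of the Minkowski-Difference Order and Its Topology in Set Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which transformations of the image sets preserve the solutions of all set optimization problems, when sets are compared through the Minkowski difference. The image space is a real normed linear space ordered by a closed convex pointed cone with nonempty interior. We first show that, on bounded sets, the components of the associated order topology are the classes of translates. We then prove that a bijection of the bounded, closed bounded, compact or finite sets which preserves efficient solutions, or weak efficient solutions, is induced by an affine map. The same holds for the corresponding families of convex sets if and only if the dimension is at least two. Finally, for compact convex subsets of $\mathbb R^n$, $n\ge2$, we classify the order embeddings that are continuous in the order topology but need not be surjective. They have the form $A\mapsto TA+D$, except that a smaller set may replace $D$ on singletons.

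**Keywords** Set optimization · Minkowski difference · Order topology · Order isomorphism · Image space transformation · Scalarization

**Mathematics Subject Classification** 49J53 · 90C29 · 52A20 · 46B40

## 1 Introduction

Transformations of the image space are a basic tool in vector optimization. A Pareto problem keeps its efficient solutions when each criterion is rescaled by an increasing function. Neussel and Stein [5] showed that, under mild assumptions, the transformations with this invariance are componentwise.

In set optimization, Karaman et al. [1] used the Minkowski difference to define a partial order $\preceq^m$ and a strict order $\prec^m$ on bounded sets. Stability for orders of this type was studied in [2, 4]. Following Geoffroy [3], Karuna and Lalitha [4] introduced the topology $\tau$ generated by the open intervals of $\prec^m$. Since $\tau$ is defined by the order alone, every bijection preserving $\prec^m$ is a $\tau$-homeomorphism. This leads us to ask how much of the linear structure of the image space is encoded in $\tau$ and the order, and hence which transformations leave the solution concepts unchanged. To our knowledge, this question has not been considered.

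For points, the corresponding question goes back to Zeeman [6] and Alexandrov [7]. Noll and Schäffer [8] and Lemmens et al. [10] proved that order isomorphisms are affine under conditions on the extreme rays of the cone. Some condition is needed: in finite dimensions, nonaffine order isomorphisms exist exactly when the cone splits off a ray (see [9, 10]), as the Pareto cone does. For sets, Gruber [11] determined the endomorphisms of the inclusion lattice of convex bodies. Gruber and Lettl [12] showed that a Hausdorff isometry of the Euclidean convex bodies into themselves is a rigid motion followed by addition of a fixed body. Recently, Cheng et al. [13] showed that surjective Hausdorff isometries of the bounded closed convex sets of Banach spaces are induced by affine isometries.

We prove that isomorphisms of $\preceq^m$, and those of $\prec^m$, between the usual families of bounded sets are induced by affine maps. The only exception is that of convex sets on a line. The cone is only required to be closed, convex and pointed, with nonempty interior. The transformation is not assumed to act pointwise, to preserve inclusion or to be continuous. For compact convex subsets of $\mathbb R^n$, $n\ge 2$, we further replace surjectivity by $\tau$-continuity and obtain an order-theoretic counterpart of the Gruber–Lettl theorem.

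Section 2 collects notation and elementary facts. In Sect. 3, we describe $\tau$ on bounded sets. Sections 4 and 5 treat isomorphisms and $\tau$-continuous embeddings, respectively. We apply the results to solution sets and scalarization in Sect. 6 and conclude in Sect. 7.

## 2 Preliminaries

Throughout, $Y\ne\{0\}$ is a real normed linear space, $K\subseteq Y$ is a closed convex pointed cone and $e\in\operatorname{int}K$. We write $y\le z$ if $z-y\in K$. Minimal, least and greatest points refer to this order. A second triple of this type is denoted by $(Y',K',e')$.

We use the following standard facts. The dual cone $K^*$ separates the points of $Y$, and $\operatorname{int}K$ is the set of order units. The formula
$$\|y\|_e:=\inf\{t>0:-te\le y\le te\}$$
defines a norm dominated by a multiple of the given one. For this norm, $K$ is closed and has the same interior.

Let $\mathcal P^0(Y)$ and $\mathcal B^0(Y)$ be the families of nonempty and of nonempty bounded subsets of $Y$. Put $A\dot-B:=\{z:B+z\subseteq A\}$. As in [1, 4],
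$$A\preceq^mB\iff(A\dot-B)\cap(-K)\ne\emptyset,\qquad A\prec^mB\iff(A\dot-B)\cap(-\operatorname{int}K)\ne\emptyset .$$
Consequently,
$$\begin{aligned}A+x\preceq^mB+y&\iff y-x\in(A\dot-B)+K,\\ A+x\prec^mB+y&\iff y-x\in(A\dot-B)+\operatorname{int}K.\end{aligned}\tag{1}$$
We say that $B$ *fits in* $A$ if $A\dot-B\ne\emptyset$. For $p\in Y$, we write $A_p:=\operatorname{co}(A\cup\{p\})$.

**Lemma 1** *For $A,B\in\mathcal B^0(Y)$, the following statements are true:*

(i) *$A\dot-A=\{0\}$. If $A$ and $B$ fit in each other, then they are translates.*

(ii) *If $A+x+\operatorname{int}K=A+\operatorname{int}K$, then $x=0$.*

(iii) *If $A$ is compact and every finite subset of $B$ fits in $A$, then $B$ fits in $A$. If $B$ fits in each term of a decreasing sequence of compact sets, then it fits in their intersection.*

(iv) *Suppose that $A\cup\{p\}$ is not contained in a line. If $\sup\ell(A)+\ell(z)\le\sup\ell(A_p)$ for all $\ell\in K^*-K^*$, then $z=0$. In particular, $A_p\dot-A=\{0\}$.*

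*Proof* (i) If $A+z\subseteq A$, then $A+jz\subseteq A$ for all $j\in\mathbb N$, so $z=0$. If $B+x\subseteq A$ and $A+y\subseteq B$, it follows that $x+y=0$ and $B+x=A$.

(ii) Taking infima gives $\ell(x)=0$ for every $\ell\in K^*$.

(iii) The set $A\dot-B=\bigcap_{y\in B}(A-y)$ is compact when $A$ is. Both assertions follow from the finite intersection property.

(iv) Let $a\in A$. If $\ell\in K^*-K^*$ and $\ell(p-a)=0$, then the hypothesis for $\ell$ and $-\ell$ gives $\ell(z)=0$. As the linear space $K^*-K^*$ separates points, $z\in\mathbb R(p-a)$. Two of the vectors $p-a$ are linearly independent, so $z=0$. ∎

**Definition 1** Let $\mathcal A\subseteq\mathcal B^0(Y)$ be translation invariant and contain the singletons. It is *admissible*

(a) *of the first kind* if $A\cup\{p\}\in\mathcal A$ for all $A\in\mathcal A$ and $p\in Y$;

(b) *of the second kind* if its members are convex and $A_p\in\mathcal A$ for all $A\in\mathcal A$ and $p\in Y$.

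We write $\langle F\rangle:=F$ in case (a) and $\langle F\rangle:=\operatorname{co}F$ in case (b).

The bounded, closed bounded, compact and finite sets form families of the first kind. The bounded convex, closed bounded convex and compact convex sets, and the polytopes, form families of the second kind.

**Definition 2** Let $\mathcal A\subseteq\mathcal B^0(Y)$ and $\mathcal A'\subseteq\mathcal B^0(Y')$. A map $\Phi:\mathcal A\to\mathcal A'$ is an *$m$-embedding* if
$$A\preceq^mB\iff\Phi A\preceq^m\Phi B\qquad\text{for all }A,B\in\mathcal A.$$
It is a *strict $m$-embedding* if the same holds with $\prec^m$. A bijective (strict) $m$-embedding is a *(strict) $m$-isomorphism*.

## 3 The Topology $\tau$ and Classes of Translates

The topology $\tau$ of [4] is generated on $\mathcal P^0(Y)$ by the intervals $(A;B):=\{C:A\prec^mC\prec^mB\}$. Subfamilies carry the relative topology. On bounded sets, $\tau$ has an elementary description.

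**Theorem 1** *If $A\in\mathcal B^0(Y)$, then*
$$(A-\varepsilon e;A+\varepsilon e)=\{A+y:\|y\|_e<\varepsilon\}\qquad(\varepsilon>0),$$
*and these intervals form a neighborhood base at $A$. Hence the components of a translation invariant family of bounded sets are its classes of translates. Each of them is open and homeomorphic to $(Y,\|\cdot\|_e)$.*

*Proof* A member of the interval fits in $A$, and $A$ fits in it. By Lemma 1(i), it equals $A+y$ for a unique $y$. By (1), $A+y$ belongs to the interval exactly when $\varepsilon e\pm y\in\operatorname{int}K$, that is, when $\|y\|_e<\varepsilon$.

Let $A\in(W;W')$. The sets $(W\dot-A)+\operatorname{int}K$ and $(A\dot-W')+\operatorname{int}K$ are open and contain $0$. Thus $W\prec^mA-\varepsilon e$ and $A+\varepsilon e\prec^mW'$ for small $\varepsilon$. By transitivity, $(A-\varepsilon e;A+\varepsilon e)\subseteq(W;W')$. The remaining assertions follow. ∎

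***Remark* 1** A $\tau$-convergent sequence with bounded limit eventually consists of translates of its limit. Likewise, a $\tau$-continuous map with bounded values on a normed space has the form $F(x)=F(0)+g(x)$ with $g$ single-valued. This specifies the perturbations allowed by the $\tau$-hypotheses of [4].

We next show that the non-strict order also determines the classes of translates. The use of totally ordered intervals in the proof is borrowed from the description of extreme half-lines in [8] (see [10, Proposition 3.1]).

**Lemma 2** *Let $\Phi$ be an $m$-isomorphism or a strict $m$-isomorphism between admissible families $\mathcal A$ and $\mathcal A'$. Then:*

(i) *$A$ and $B$ are translates if and only if $\Phi A$ and $\Phi B$ are translates.*

(ii) *$B$ fits in $A$ if and only if $\Phi B$ fits in $\Phi A$.*

(iii) *$\Phi$ maps the singletons onto the singletons, and the two families are of the same kind.*

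*Proof* (i) By Theorem 1, the intervals with endpoints in $\mathcal A$ generate the topology of $\mathcal A$, and similarly for $\mathcal A'$. A strict $m$-isomorphism is therefore a homeomorphism, and it preserves components.

Now let $\Phi$ be an $m$-isomorphism. Write $[C_0,C_1]:=\{E\in\mathcal A:C_0\preceq^mE\preceq^mC_1\}$. Call a pair of distinct sets $C_0\preceq^mC_1$ *terminal* if $[C_0,C_1]$ is a chain, but $[C_0,C_2]$ is not a chain for any $C_2\in\mathcal A\setminus\{C_1\}$ with $C_1\preceq^mC_2$. We claim that $A$ is not a singleton if and only if $A\preceq^mC_0$ for some terminal pair.

Only singletons lie above a singleton. If $[\{c\},\{d\}]$ is a chain, then so is its dilate $[\{c\},\{2d-c\}]$. Thus no terminal pair lies above a singleton.

If $A$ is not a singleton, we may assume after translation that $0,v\in A$ with $v\notin-K$. Put $C_0=\langle\{0,v\}\rangle$ and $C_1=\{0\}$. Then $A\preceq^mC_0$ and $C_0\cap(-K)=\{0\}$. If $E\in[C_0,C_1]$, then $E-k\subseteq C_0$ and $-k'\in E$ for some $k,k'\in K$. This forces $k=k'=0$, so $0\in E\subseteq C_0$. Such members of $\mathcal A$ form a chain. On the other hand, for $k\in K\setminus\{0\}$ the interval $[C_0,\{k\}]$ contains the incomparable sets $C_0+k$ and $\{0\}$. This proves the claim, and so $\Phi$ maps the singletons onto the singletons.

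Suppose that $\Phi A=\Phi B+x'$. Choose $t$ with $te'-x'-\Phi B\subseteq K'$, and let $\Phi\{y\}=\{te'\}$. Choose $s>0$ with $B+se\subseteq y+K$. Every singleton above $B+se$ lies above $\{y\}$, and therefore $\Phi(B+se)\subseteq te'+K'$.

Since $B\preceq^mB+se$, there is $k\in K'$ with $\Phi(B+se)-k\subseteq\Phi B$. Thus $k\in te'+K'-\Phi B\subseteq x'+K'$. It follows that $\Phi A\preceq^m\Phi(B+se)$, so $A\preceq^mB+se$ and $B$ fits in $A$. By symmetry $A$ fits in $B$, and the two sets are translates. The same argument applies to $\Phi^{-1}$.

(ii) The set $B$ fits in $A$ exactly when some translate of $B$ lies above $A$, in either order. Now use (i).

(iii) The singletons are the members that fit in every member. A family is of the first kind exactly when it has a non-singleton member in which no members fit other than singletons and its own translates. Both properties are preserved, by (i) and (ii). ∎

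## 4 Isomorphisms

The first lemma of this section is the source of linearity. It requires no assumption on extreme rays.

**Lemma 3** *Let $\mathcal A$ be admissible, and suppose that it is of the first kind or that $\dim Y\ge2$. Let $f_A:Y\to Y'$, $A\in\mathcal A$, be maps with $f_A(0)=0$. Suppose that $f_B(x+v)-f_A(x)$ is independent of $x$ whenever $(A\dot-B)+K=v+K$. Then $f:=f_{\{0\}}$ is additive.*

*Proof* If $0$ is the least point of $A$, the hypothesis with $B=\{0\}$ and $v=0$ gives $f_A=f$.

Let $v\in K\setminus\{0\}$. For the first kind put $u=2v$. For the second kind choose $u\in K$ linearly independent of $v$. The sets
$$A=\langle\{0,v,v+u\}\rangle,\qquad B=\langle\{0,u\}\rangle$$
have least point $0$, and $A\dot-B=\{v\}$. Hence $f(x+v)=f(x)+f(v)$ for all $x$. Since $Y=K-K$, the map $f$ is additive. ∎

The next lemma shows that an isomorphism is determined by its values on singletons.

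**Lemma 4** *Let $Y$ carry the norm $\|\cdot\|_e$, and let $\mathcal A,\mathcal A'$ be admissible families in $Y$. Suppose that $\mathcal A$ is of the first kind or that $\dim Y\ge2$. If an $m$-isomorphism or a strict $m$-isomorphism $\Psi:\mathcal A\to\mathcal A'$ fixes every singleton, then $\Psi A=A$ for all $A\in\mathcal A$.*

*Proof* The hypotheses are symmetric in $\Psi$ and $\Psi^{-1}$. Comparison with singletons gives
$$\Psi A+\operatorname{int}K=A+\operatorname{int}K.\tag{2}$$
By Lemmas 2(i) and 1(ii), $\Psi(A+x)=\Psi A+x$. Hence (1) yields
$$(\Psi A\dot-\Psi B)+\operatorname{int}K=(A\dot-B)+\operatorname{int}K.\tag{3}$$
We record two consequences.

(A) *If $A$ and $\Psi A$ fit in each other, then $\Psi A=A$.* This follows from (2) and Lemma 1(i), (ii). By Lemma 2(ii), it applies when $A\in\mathcal A\cap\mathcal A'$ and both $\Psi A$ and $\Psi^{-1}A$ fit in $A$.

(B) *If $A\dot-B$ is compact and $z$ is a minimal point of it, then $\Psi B+z\subseteq\operatorname{cl}\Psi A$.* Indeed, (3) gives $z_j\in\Psi A\dot-\Psi B$ and $w_j\in A\dot-B$ with
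$$w_j-e/j\le z_j\le z+e/j.$$
Every cluster point of $(w_j)$ is at most $z$, and so equals $z$. Thus $w_j\to z$, and hence $z_j\to z$.

*Step 1: $\Psi$ fixes $\langle F\rangle$ for every nonempty finite set $F$.*

Suppose that the families are of the first kind. A member is finite exactly when only finitely many classes of translates fit in it. So $\Psi$ and $\Psi^{-1}$ preserve finiteness.

Let $P$ be finite and not a singleton, and let $Q=P\cup\{te\}$ with $t$ large. For $a\in P$, the set $I=\{a,te\}$ has least point $a$, and $Q\dot-I=\{0\}$. Applying (B) to the pairs $(I,\{0\})$ and $(Q,I)$ gives $a\in\Psi I\subseteq\Psi Q$. Thus $P\subseteq\Psi Q$, and $\Psi^{-1}P$ fits in $Q$.

For large $t$, the distance from $te$ to $P$ exceeds the diameter of the non-singleton set $\Psi^{-1}P$. Therefore $\Psi^{-1}P$ fits in $P$. By symmetry so does $\Psi P$, and (A) gives $\Psi P=P$.

Suppose now that the families are of the second kind. Let $Q$ be a polytope not contained in a line. If $a\in Q$ is not a greatest point of $Q$, choose $c\in Q$ with $c\not\le a$. Then $a$ is a minimal point of $I=\operatorname{co}\{a,c\}$, so $a\in\operatorname{cl}\Psi I$ by (B).

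Adjoin the vertices of $Q$ to $I$ one at a time, starting with a vertex off the line of $I$. Lemma 1(iv) and (B) apply at each stage and give $a\in\operatorname{cl}\Psi Q$. At most one point of $Q$ was excluded, so $Q\subseteq\operatorname{cl}\Psi Q$. The same holds for $\Psi^{-1}$.

In particular, $\Psi Q$ is not contained in a line. Each of its finite subsets therefore lies in a polytope $P\subseteq\Psi Q$ not contained in a line. The set $\Psi^{-1}P$ fits in the closed set $Q$, and $P\subseteq\operatorname{cl}\Psi^{-1}P$. Hence $P$ fits in $Q$. By Lemma 1(iii), $\Psi Q$ fits in $Q$, and symmetry and (A) give $\Psi Q=Q$.

Finally, a segment is the intersection of a decreasing sequence of triangles. It is fixed by Lemma 1(iii) and (A).

*Step 2: $\Psi$ fixes every $C\in\mathcal A$ such that $C\dot-F=\{0\}$ for some finite set $F$.*

By Step 1, a finite set fits in $C$ exactly when it fits in $\Psi C$. So $F+z\subseteq\Psi C$ for some $z$. This $z$ is unique, because the union of two different translates of $F$ does not fit in $C$. Therefore
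$$y\in C\iff F\cup\{y\}\text{ fits in }C\iff F\cup\{y\}\text{ fits in }\Psi C\iff y+z\in\Psi C .$$
Thus $\Psi C=C+z$, and (A) applies.

In particular, $\Psi$ fixes $C=\langle A\cup\{p,q\}\rangle$ whenever $A\in\mathcal A$ and some linear functional $\ell$ satisfies
$$\ell(q)<\inf\ell(A)\le\sup\ell(A)<\ell(p).\tag{4}$$
Indeed, $\{p,q\}+z\subseteq C$ gives $\ell(z)=0$. Then $z=0$, since $p$ is the only maximizer of $\ell$ on $C$.

*Step 3: Conclusion for the first kind.*

Let $A$ be a non-singleton. For large $t$, Step 2 shows that $A\cup\{te,-te\}$ is fixed, so $\Psi A$ fits in it. The diameter argument of Step 1 shows that $\Psi A$ fits in $A$. Applying this to $\Psi^{-1}$ and $\Psi A$, we find that $A$ fits in $\Psi A$. Hence $\Psi A=A$.

*Step 4: Conclusion for the second kind.*

We first prove that
$$\sup\ell(\Psi A)=\sup\ell(A)\qquad(A\in\mathcal A,\ \ell\in K^*-K^*).\tag{5}$$
Write $\ell=\ell_1-\ell_2$ with $\ell_1,\ell_2\in K^*$. Let $a\in A$ and $\varepsilon>0$, and choose $a_1\in A$ with $\ell_1(a_1)<\inf\ell_1(A)+\varepsilon$. The set $P=\operatorname{co}\{a,a_1\}$ is fixed and $0\in A\dot-P$. By (3), there is $z\le\varepsilon e$ with $P+z\subseteq\Psi A$.

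By (2), $\inf\ell_1(\Psi A)=\inf\ell_1(A)$, so $\ell_1(z)>-\varepsilon$. Hence
$$\sup\ell(\Psi A)\ge\ell(a+z)\ge\ell(a)-\varepsilon-\varepsilon\ell_2(e).$$
This proves one inequality in (5), and the other follows by symmetry. Since $\Psi A$ fits in $\Psi(A_p)$, (5) and Lemma 1(iv) give
$$\Psi A\subseteq\Psi(A_p)\quad\text{whenever }A\cup\{p\}\text{ is not contained in a line.}\tag{6}$$

We also note that $E_p\cap E_{-p}=E$ for every convex set $E$ containing $0$. Indeed, suppose that $x=(1-s)a+sp=(1-r)c-rp$ with $a,c\in E$ and $r,s\in[0,1]$. Either $r=s=0$, or $(r+s)x=r(1-s)a+s(1-r)c$ shows that $x\in\operatorname{co}\{0,a,c\}$.

Now let $A$ be a non-singleton and $y\notin A$. After translation, $0,u_2\in A$ with $u_2\ne0$. Choose $u_1$ independent of $u_2$, continuous functionals $\varphi_i$ with $\varphi_i(u_j)=\delta_{ij}$, and $t>\sup_A(|\varphi_1|+|\varphi_2|)$.

Using the preceding observation twice, we find signs $\sigma_1,\sigma_2$ such that $y\notin C:=(A_p)_q$, where $p=\sigma_1tu_1$ and $q=\sigma_2tu_2$. The functional $\sigma_1\varphi_1-\sigma_2\varphi_2$ satisfies (4), so $\Psi C=C$. By (6),
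$$\Psi A\subseteq\Psi(A_p)\subseteq\Psi C=C,$$
and hence $y\notin\Psi A$. Thus $\Psi A\subseteq A$, and equality follows by symmetry. ∎

We can now classify the isomorphisms.

**Theorem 2** *Let $\mathcal A$ and $\mathcal A'$ be admissible families in $Y$ and $Y'$. Suppose that $\mathcal A$ is of the first kind or that $\dim Y\ge2$. For a bijection $\Phi:\mathcal A\to\mathcal A'$, the following are equivalent:*

(a) *$\Phi$ is an $m$-isomorphism;*

(b) *$\Phi$ is a strict $m$-isomorphism;*

(c) *there are $b\in Y'$ and a linear bijection $T:Y\to Y'$ with $TK=K'$ such that $\Phi A=TA+b$ for all $A\in\mathcal A$.*

*If these conditions hold and $\mathcal A$ contains the closed unit ball or all nonempty compact sets, then $T$ is continuous.*

*Proof* An additive bijection maps $K$ onto $K'$ if and only if it maps $\operatorname{int}K$ onto $\operatorname{int}K'$. This is because $\operatorname{int}K$ is the set of order units and $K=\{y:y+\operatorname{int}K\subseteq\operatorname{int}K\}$. In particular, (c) implies (a) and (b).

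Assume (a) or (b). Let $K_\circ$ denote $K$ in the first case and $\operatorname{int}K$ in the second, and define $K_\circ'$ likewise. By Lemma 2,
$$\Phi(A+x)=\Phi A+f_A(x),$$
where $f_A:Y\to Y'$ is a bijection with $f_A(0)=0$. By (1),
$$f_B\big(x+(A\dot-B)+K_\circ\big)=f_A(x)+(\Phi A\dot-\Phi B)+K_\circ'.$$
Taking $A=B$ gives $f_B(x+K_\circ)=f_B(x)+K_\circ'$. Therefore, if $(A\dot-B)+K=v+K$, then
$$f_B(x+v)-f_A(x)+K_\circ'=(\Phi A\dot-\Phi B)+K_\circ'.$$
A translate of $K'_\circ$ determines its vertex, so Lemma 3 applies. Thus $T:=f_{\{0\}}$ is an additive bijection with $TK_\circ=K'_\circ$, and hence $TK=K'$.

For $k\in K$ and rationals $r\le t\le s$, we have $rTk\le T(tk)\le sTk$. Since $K'$ is closed and pointed, $T(tk)=tTk$. As $Y=K-K$, the map $T$ is linear.

Let $\Phi\{0\}=\{b\}$ and put $\Psi A:=T^{-1}(\Phi A-b)$. Bounded subsets of $Y'$ are order bounded, so each $\Psi A$ is bounded for $\|\cdot\|_e$. Hence $\Psi$ is an isomorphism of the same type as $\Phi$ between admissible families in $(Y,\|\cdot\|_e)$. It fixes the singletons, so Lemma 4 gives (c).

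Under the last hypothesis, $T$ maps the unit ball, or every null sequence, to a bounded set. It is therefore continuous. ∎

The following examples show that the restrictions on dimension and boundedness are needed.

***Example* 1** Let $Y=\mathbb R$ and $K=\mathbb R_+$, and let $\mathcal A$ be any admissible family of the second kind. If $A\dot-B$ is nonempty, it is an interval with infimum $\inf A-\inf B$. Hence $A\prec^mB$ exactly when $B$ fits in $A$ and $\inf A<\inf B$. Further, $A\preceq^mB$ exactly when either $A\prec^mB$, or $B\subseteq A$ and $\inf A=\inf B$. So the nonaffine bijection
$$\Phi A=A+(\inf A)^3-\inf A$$
preserves both relations.

***Example* 2** In $\mathcal P^0(Y)$, we have $-K\prec^me-K\prec^m-K$. The bijection that interchanges these two sets and fixes all others preserves both relations, but it is not induced by an affine map.

***Remark* 2** Let $K=\mathbb R^n_+$ and $g(y)=(y_1^3,\dots,y_n^3)$. The map $g$ preserves the order of points, and $A\mapsto g(A)$ preserves the lower set order $B\subseteq A+K$ on bounded sets. By Theorem 2, no nonaffine change of scale preserves $\preceq^m$. Thus the rigidity holds even for cones on which the affinity conclusion of [7, 8, 10] is false for points.

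## 5 Continuous Embeddings

In this section, $Y=Y'=\mathbb R^n$ with $n\ge2$, and $\mathcal C$ is the family of nonempty compact convex sets. We write $h_A$ for the support function of $A$, and $w_u(A):=h_A(u)+h_A(-u)$ for its width in the direction of a unit vector $u$. Standard facts on support functions may be found in [14]. For each unit vector $u$, we fix a polytope $H_u\subseteq u^\perp$ having $0$ in its interior relative to $u^\perp$.

**Lemma 5** *Let $M,N\in\mathcal C$ with $M\subseteq N$.*

(i) *If $\langle\theta,z\rangle<0$ for every unit vector $\theta$ with $h_M(\theta)=h_N(\theta)$, then $M+\varepsilon z\subseteq\operatorname{int}N$ for small $\varepsilon>0$.*

(ii) *If $M+H_u\subseteq N$ and $h_M(u)<h_N(u)$, then $M+\varepsilon u\subseteq\operatorname{int}N$ for small $\varepsilon>0$.*

*Proof* (i) The function $h_N-h_M$ is nonnegative, and it has a positive minimum on the unit vectors $\theta$ with $\langle\theta,z\rangle\ge0$. Hence $h_N-h_M-\varepsilon\langle\cdot,z\rangle$ is positive on the unit sphere for small $\varepsilon>0$.

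(ii) We have $h_{H_u}(\theta)>0$ for unit vectors $\theta\ne\pm u$. So $h_M(\theta)=h_N(\theta)$ is possible only for $\theta=-u$, and (i) applies with $z=u$. ∎

**Theorem 3** *Let $n\ge2$, and let $\Phi:\mathcal C\to\mathcal C$, where the domain is ordered by $K$ and the target by $K'$. The following are equivalent:*

(a) *$\Phi$ is a $\tau$-continuous $m$-embedding;*

(b) *$\Phi$ is a $\tau$-continuous strict $m$-embedding;*

(c) *there are an invertible linear map $T$ with $TK=K'$ and sets $D_0,D\in\mathcal C$ with $D_0\subseteq D$ and $D_0+K'=D+K'$ such that*
$$\Phi A=\begin{cases}TA+D_0,&\text{if }A\text{ is a singleton},\\ TA+D,&\text{otherwise}.\end{cases}$$

*Proof* Assume (c). We may take $T$ to be the identity. Then $\Phi$ commutes with translations and is $\tau$-continuous by Theorem 1. By (1), conditions (a) and (b) follow once we verify
$$(\Phi A\dot-\Phi B)+K=(A\dot-B)+K.\tag{7}$$
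If both sets are singletons, or neither is, this follows from the cancellation law. If only $A$ is a singleton, both sides are empty. If only $B$ is a singleton, we may take $B=\{0\}$. Then $A\subseteq(A+D)\dot-D_0$. Conversely, $z+D_0\subseteq A+D$ implies $z+D+K\subseteq A+D+K$, and so $z\in A+K$ by separation. This proves (7).

Under (a) or (b), Theorem 1 gives $\Phi(A+x)=\Phi A+f_A(x)$ with $f_A$ continuous and $f_A(0)=0$.

Assume (b). Then $f_B(e/j)\in\operatorname{int}K'$ and $f_B(e/j)\to0$. Since the Minkowski differences are compact,
$$A\preceq^mB\iff A\prec^mB+e/j\ \ \forall j\iff\Phi A\prec^m\Phi B+f_B(e/j)\ \ \forall j\iff\Phi A\preceq^m\Phi B.$$
So (b) implies (a). It remains to derive (c) from (a).

*Step 1: Reduction to (7).*

We have $x\le y$ if and only if $f_B(x)\le f_B(y)$. Thus $f_B$ is injective, and its range is open by invariance of domain.

Suppose that $(A\dot-B)+K=v+K$. By (1), the convex sets
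$$f_A(x)+(\Phi A\dot-\Phi B)+K'\qquad\text{and}\qquad f_B(x+v)+K'$$
have the same intersection with the range of $f_B$. They therefore agree near the vertex of the second set. The first set is convex and stable under addition of $K'$, so the two sets are equal.

Lemma 3 now shows that $T:=f_{\{0\}}$ is additive. Being continuous and injective, $T$ is linear and invertible, and $TK=K'$. Replacing $\Phi$ by $T^{-1}\Phi$, we assume that $K'=K$ and $\Phi\{y\}=y+D_0$ for all $y$.

Comparison with singletons gives $A+x+K=f_A(x)+(\Phi A\dot-D_0)+K$. Using this also at $x=0$, we obtain $f_A(x)=x$ from Lemma 1(ii). Hence (7) holds. In particular, $B$ fits in $A$ exactly when $\Phi B$ fits in $\Phi A$, and every minimal point of $A\dot-B$ belongs to $\Phi A\dot-\Phi B$.

*Step 2: The increment of the support function depends only on a width.*

Let $\mathcal Q$ be the family of $n$-dimensional polytopes. If $B\subseteq A$ in $\mathcal Q$, adjoin the vertices of $A$ to $B$ one at a time. Lemma 1(iv) and Step 1 give $\Phi B\subseteq\Phi A$. Consequently, $\Phi B+H\subseteq\Phi(B+H)$ for every polytope $H$.

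For a unit vector $u$ and $w>0$, define
$$\gamma_u(A):=h_{\Phi A}(u)-h_A(u),\qquad G_u(w):=\sup\{\gamma_u(A):A\in\mathcal Q,\ w_u(A)=w\}.$$
The function $\gamma_u$ is translation invariant, and $\gamma_u(B+H)\ge\gamma_u(B)$. Taking for $H$ a segment parallel to $u$ shows that $G_u$ is nondecreasing.

Call $B\in\mathcal Q$ *regular* if, for every $A\in\mathcal Q$, the set $\Phi B$ fits in $\operatorname{int}\Phi A$ only when $B$ fits in $\operatorname{int}A$. We claim that, for each $B\in\mathcal Q$, the dilate $tB$ is regular for all but countably many $t>0$.

To see this, assume that $0\in\operatorname{int}B$. The family $\Phi(tB)$ increases with $t$. It is therefore Hausdorff continuous outside the countable set where its mean width jumps. If $t$ is a point of continuity and $\Phi(tB)$ fits in $\operatorname{int}\Phi A$, then so does $\Phi(sB)$ for some $s>t$. Thus $sB$ fits in $A$, and $tB$ fits in $\operatorname{int}A$. This proves the claim.

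Let $B$ be regular, and let $A\in\mathcal Q$ satisfy $w_u(A)=w_u(B)$. Translate $A$ so that $h_A(\pm u)=h_B(\pm u)$, and put $C=\operatorname{co}(A\cup(B+H_u))$. Then $h_C(\pm u)=h_B(\pm u)$ and $\Phi B+H_u\subseteq\Phi C$.

If $h_{\Phi B}(u)<h_{\Phi C}(u)$, then Lemma 5(ii) and regularity show that $B$ fits in $\operatorname{int}C$. This is impossible, since the widths are equal. Hence $\gamma_u(A)\le\gamma_u(C)=\gamma_u(B)$, and so
$$h_{\Phi B}(u)=h_B(u)+G_u(w_u(B))\qquad\text{for all regular }B\text{ and all }u.\tag{8}$$
By monotonicity, $G_u$ is finite everywhere.

*Step 3: Each $G_u$ is constant.*

Choose a simplex $\Delta$ with centroid $0$ and outer unit facet normals $u_0=u,u_1,\dots,u_n$. The vertices of $B=-\Delta/n$ are the centroids of the facets of $\Delta$. Hence $h_B\le h_\Delta$, with equality on the unit sphere only at the $u_i$. Since a positive combination of the $u_i$ vanishes, $B$ does not fit in $\operatorname{int}\Delta$.

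Let $t\Delta$ and $tB$ both be regular. By (8),
$$h_{\Phi(t\Delta)}(\theta)-h_{\Phi(tB)}(\theta)=t\,[h_\Delta(\theta)-h_B(\theta)]+\big[G_\theta(tw_\theta(\Delta))-G_\theta(tw_\theta(\Delta)/n)\big],$$
and both brackets are nonnegative.

Suppose that the second bracket is positive at $\theta=u$. Then the left side can vanish only at the linearly independent vectors $u_1,\dots,u_n$. By Lemma 5(i), $\Phi(tB)$ fits in $\operatorname{int}\Phi(t\Delta)$, which contradicts regularity.

Thus $G_u(s)=G_u(s/n)$ for all but countably many $s>0$. Choose $s$ such that no $sn^j$, $j\in\mathbb Z$, is exceptional. Monotonicity then shows that $G_u$ is a constant $g(u)$.

Letting regular polytopes shrink to $0$ in (8), we see that $g$ is a limit of support functions. So $g=h_D$ for some $D\in\mathcal C$, and $\Phi P=P+D$ for every regular $P$.

*Step 4: Arbitrary sets.*

Let $B\in\mathcal C$. Choose regular polytopes $P_j\supseteq B$ converging to $B$ in the Hausdorff metric, and minimal points $z_j$ of $P_j\dot-B$. Then $z_j\to0$ and $\Phi B+z_j\subseteq P_j+D$. Hence $\Phi B\subseteq B+D$. In particular, $D_0\subseteq D$.

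Suppose that $B$ is not a singleton and $\Phi B\ne B+D$. Then $h_{\Phi B}(u)<h_{B+D}(u)$ on a nonempty open set of directions, so we may choose such a $u$ with $w_u(B)>0$. The set $A=B+H_u$ has nonempty interior, and $\Phi B+H_u\subseteq A+D$.

By Lemma 5(ii), $\Phi B$ fits in $\operatorname{int}(A+D)$. It therefore fits in $P+D=\Phi P$ for some regular $P\subseteq\operatorname{int}A$ close to $A$. Then $B$ fits in $P$, although $w_u(P)<w_u(A)=w_u(B)$. This contradiction proves that $\Phi B=B+D$.

Finally, suppose that $h_{D_0}(u)<h_D(u)$ for a unit vector $u\in-K^*$. Lemma 5(ii) gives $D_0+\varepsilon u\subseteq H_u+D=\Phi H_u$ for some $\varepsilon>0$. By (7), $\varepsilon u\in H_u+K$. This is impossible, because $\langle u,\cdot\rangle\le0$ on $H_u+K$. Hence $h_{D_0}=h_D$ on $-K^*$, that is, $D_0+K=D+K$. ∎

***Remark* 3** The form $TA+D$ is familiar from the theorem of Gruber and Lettl [12] on Hausdorff isometries. Here no distance is preserved, and $\tau$-continuity only constrains $\Phi$ along translates. It does not imply Hausdorff continuity: one may take $D=\operatorname{co}\{0,e'\}$ and $D_0=\{0\}$.

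The next example shows that neither $\tau$-continuity nor equality of the dimensions can be omitted.

***Example* 3** (i) Let $\varphi:\mathbb R^n\to[0,1]$ be nonconstant, with $\varphi(c)\le\varphi(a)$ whenever $a\le c$. Put
$$\Phi\{a\}=a+\operatorname{co}\{0,\varphi(a)e\},\qquad\Phi A=A+\operatorname{co}\{0,e\}\ \text{ for non-singleton }A.$$
On two singletons, $\Phi$ preserves both relations by the choice of $\varphi$. The other cases are covered by the verification of (7). However, $\Phi$ is not of the form (c).

(ii) For the cones $\mathbb R^n_+$ and $\mathbb R^{n+1}_+$, the map $A\mapsto A\times\{(\min_{a\in A}a_1)^3\}$ is a $\tau$-continuous $m$-embedding of compact convex sets. It is not affine on singletons.

## 6 Invariance of Solution Sets and Scalarization

Consider the problem
$$\text{(P)}\qquad\operatorname{Min}F(x)\quad\text{s.t. }x\in S,$$
where $F$ takes values in $\mathcal A$. As in [1, 4], a point $\bar x\in S$ is

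- *$m$-efficient* if no $x\in S$ satisfies $F(x)\preceq^mF(\bar x)$ and $F(x)\ne F(\bar x)$;
- *$m$-weak efficient* if no $x\in S$ satisfies $F(x)\prec^mF(\bar x)$;
- *$m$-strict efficient* if no $x\in S\setminus\{\bar x\}$ satisfies $F(x)\preceq^mF(\bar x)$.

We say that $\Phi$ *preserves* one of these notions if $F$ and $\Phi\circ F$ have the same solutions in that sense for every such problem.

**Theorem 4** *Let $\Phi$ be an injective map that preserves at least one of the three notions.*

(i) *If $\Phi$ is a bijection between families as in Theorem 2, then it has the form given in Theorem 2(c).*

(ii) *If $\Phi$ is a $\tau$-continuous map of $\mathcal C$ into $\mathcal C$ and $n\ge2$, then it has the form given in Theorem 3(c).*

*Conversely, maps of these forms preserve all three notions.*

*Proof* Take $S=\{x_1,x_2\}$, $F(x_1)=A$ and $F(x_2)=B$ with $A\ne B$. The point $x_2$ fails to be $m$-efficient, or $m$-strict efficient, exactly when $A\preceq^mB$. It fails to be $m$-weak efficient exactly when $A\prec^mB$. Thus $\Phi$ is an $m$-embedding or a strict $m$-embedding, and Theorems 2 and 3 apply.

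Conversely, maps of the stated forms are injective and preserve both relations in both directions. ∎

We close with the scalarizing function $I_e^m(A,B):=\inf\{t\in\mathbb R:A\preceq^mte+B\}$ of [1].

**Corollary 1** *Let $\Phi$ be a bijection between families as in Theorem 2. Then $I^m_{e'}(\Phi A,\Phi B)=I^m_e(A,B)$ for all $A,B\in\mathcal A$ if and only if $\Phi$ has the form given in Theorem 2(c) with $Te=e'$.*

*Proof* By (1), $A\prec^mB$ if and only if $I_e^m(A,B)<0$. So the identity makes $\Phi$ a strict $m$-isomorphism, and Theorem 2 applies.

For $\Phi A=TA+b$, the left side of the identity equals $I^m_d(A,B)$ with $d=T^{-1}e'$. If $I_d^m=I_e^m$, evaluation at $(\{d\},\{0\})$ and $(\{e\},\{0\})$ gives $d\le e\le d$. The converse is immediate. ∎

## 7 Conclusion

On bounded sets, the topology $\tau$ detects exactly the classes of translates, and the order relations between these classes determine the affine structure of the image space. Consequently, for admissible families other than convex families on a line, only affine bijections preserve the $m$-solution concepts. For compact convex subsets of $\mathbb R^n$, $n\ge2$, we also classified the $\tau$-continuous embeddings. We have not classified embeddings without $\tau$-continuity, or nonsurjective embeddings in infinite dimensions.
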